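# On the linear relaxation of the $p$-median problem for a prescribed value of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona determined the directed graphs for which the standard relaxation of the $p$-median problem is integral for all values of $p$ at once. We treat one value at a time. Let a directed graph have $n$ nodes, and let $\gamma$ be its smallest feasible number of centers. For each $p$ with $\gamma+2\le p\le n-2$ we give a necessary and sufficient condition for integrality, and this condition can be tested in polynomial time. The range is sharp: the condition is not necessary at $p=\gamma+1$ and not sufficient at $p=\gamma$.

## 1. Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes, without loops or parallel arcs. Opposite arcs $(u,v)$ and $(v,u)$ are allowed. The $p$-median problem asks for $p$ centers and a cheapest assignment of the other nodes to them along arcs. Its usual relaxation is

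$$
\begin{aligned}
&(1)\quad \textstyle\sum_{v\in V}y(v)=p,\\
&(2)\quad \textstyle y(u)+\sum_{v:(u,v)\in A}x(u,v)=1 &&\forall u\in V,\\
&(3)\quad 0\le x(u,v)\le y(v) &&\forall (u,v)\in A,\\
&(4)\quad y(v)\ge 0 &&\forall v\in V.
\end{aligned}
$$

We write $P_p(G)$ for the solution set of (1)–(4), and $P(G)$ for that of (2)–(4).

Baïou and Barahona characterized the graphs for which $P_p(G)$ is integral for *every* integer $p$, first among oriented graphs [2] and then among all directed graphs [3]. One has to exclude a few small subgraphs, and every odd $Y$-cycle that is disjoint from some arc. Later work deals with the directed odd cycle inequalities [4], with a prize-collecting variant [5], and with the relation to matchings [14].

In the necessity proof of [2], the value of $p$ is chosen to suit the forbidden subgraph. So for a graph outside the class, the theorem does not say whether the relaxation is integral for a given $p$. This is the question studied here.

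We begin with some definitions. A *sink* is a node with no leaving arc. Let $\gamma(G)$ be the least size of a set $D\subseteq V$ such that each node outside $D$ has an arc into $D$. For $p<\gamma(G)$ the polytope $P_p(G)$ contains no integer point. For $p\ge n-1$ it is empty or an integral simplex.

The four small graphs are given by their arcs, with different letters denoting different nodes:

- $H_1$: $(a,u),(b,u),(u,v),(v,c)$;
- $H_2$: $(a,u),(b,u),(u,v),(c,u)$;
- $H_3$: $(a,u),(b,u),(u,v),(v,a)$;
- $H_4$: $(a,u),(b,u),(u,v),(v,u)$.

A *cycle* $C$ is a cyclic sequence of at least three distinct nodes, together with one arc, in either direction, between any two consecutive ones. Its node set $V(C)$ is divided into $\hat C$, $\tilde C$ and $\dot C$, according to whether a node is the head of two, one or none of the arcs of $C$. Thus $|\hat C|=|\dot C|$. Put $w(C)=|\hat C|+|\tilde C|$, and call $C$ *odd* if $w(C)$ is odd.

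Following [2, 3], we call $C$ a *$Y$-cycle* if every $v\in\hat C$ has an arc $(v,\bar v)$ such that either $\bar v\notin V(C)$, or $\bar v\in\tilde C$ and $\bar v$ is next to $v$ on $C$. The graph $G-C$ is obtained by deleting $V(C)$.

Our main result is the following characterization.

**Theorem 1.** *Let $G$ be a directed graph and let $p$ be an integer with $\gamma(G)+2\le p\le n-2$. Then $P_p(G)$ is integral if and only if*

- *(i) none of $H_1,H_2,H_3,H_4$ is a subgraph of $G$, and*
- *(ii) $G$ has no odd $Y$-cycle $C$ with*
$$\gamma(G-C)<p-\tfrac12w(C)<n-|V(C)|.$$

So one copy of some $H_i$ destroys integrality throughout the range. An odd $Y$-cycle can be far less harmful. For example, take a long directed odd cycle, join each of its nodes to a sink, and add a disjoint arc. This graph is excluded in [2], yet (ii) fails for only one value of $p$.

**Theorem 2.** *Let $G$ satisfy (i). For every integer $p\ge\gamma(G)+1$, the polytope $P_p(G)$ is integral if and only if (ii) holds. The integers $p$ for which (ii) fails form an interval, possibly empty, that can be computed in polynomial time.*

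Hence integrality can be decided in polynomial time for any directed graph, provided that $p$ is known to be at least $\gamma(G)+2$. For graphs satisfying (i), Theorem 13 gives a further criterion that holds for all $p$. The only feasible cases that we do not characterize are $p=\gamma(G)$ and $p=\gamma(G)+1$ for graphs violating (i).

Section 2 collects the preliminaries. Necessity is proved in Section 3, and sufficiency in Sections 4 and 5, without using the theorems of [2, 3]. Section 6 shows that the range in Theorem 1 is sharp. Section 7 treats recognition.

## 2. Preliminaries

### 2.1. Assignments

Throughout, $k=n-p$. We write $\delta^+(v)$ for the set of arcs leaving $v$, and $x(S)$ for the sum of $x$ over $S$. By (2), $x$ determines $y$, so we also regard $P(G)$ as the set of vectors $x\ge0$ with

$$(5)\qquad x(\delta^+(v))\le1\quad\forall v\in V,\qquad x(u,v)+x(\delta^+(v))\le1\quad\forall(u,v)\in A .$$

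Equation (1) becomes $x(A)=k$.

Two arcs *conflict* if they have a common node that is the tail of at least one of them. Let $I(G)$ be the undirected graph on $A$ whose edges are the conflicts. An *assignment* is a stable set of $I(G)$. The integer points of $P(G)$ are the incidence vectors $\chi^S$ of assignments; this viewpoint is standard [1, 6].

The largest size of an assignment is $\alpha(G)=n-\gamma(G)$. Let $\alpha^*(G)$ be the maximum of $x(A)$ over $P(G)$. The range in Theorem 1 is $2\le k\le\alpha(G)-2$.

For a cycle $C$ put $h(C)=|V(C)|+|\hat C|=2|V(C)|-w(C)$. If $C$ is odd, put

$$j(C)=\tfrac12(h(C)-1),\qquad f(C)=j(C)+\alpha(G-C).$$

The inequalities in (ii) are equivalent to

$$(6)\qquad j(C)<k\le f(C).$$

### 2.2. Graphs that satisfy (i)

In the rest of Section 2, $G$ satisfies (i). A non-sink is called *inner* if it has in-degree two, and a *junction* if it has in-degree at most one.

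**Lemma 3.**

- *(a) Every non-sink is inner or a junction.*
- *(b) The only non-sinks adjacent to an inner node are its two in-neighbors.*
- *(c) An arc conflicts with at most two arcs of any assignment.*

*Proof.* Three arcs entering a node and one leaving it form $H_2$ or $H_4$. This gives (a).

For (b), let $u$ have in-neighbors $a,b$, and suppose that there are arcs $(u,v)$ and $(v,c)$ with $v\ne a,b$. We obtain $H_3$ if $c\in\{a,b\}$, $H_4$ if $c=u$, and $H_1$ otherwise.

For (c), an arc in conflict with $(u,v)$ meets $u$ or leaves $v$. An assignment has at most one arc leaving $v$. It has at most one arc meeting $u$, unless it has two arcs entering $u$. In that case $v$ is a sink or the tail of one of these two arcs, by (b). □

### 2.3. Blossoms

For a $Y$-cycle $C$, fix an arc $(v,\bar v)$ for each $v\in\hat C$. Let $Z(C)$ consist of these arcs and the arcs of $C$, so that $|Z(C)|=h(C)$. A *bidirected cycle* has both opposite arcs between consecutive nodes.

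A *blossom* $B$ is one of the following.

- An odd $Y$-cycle $C$. Its *core* is $\hat C\cup\tilde C$, its vector is $x^B=\frac12\chi^{Z(C)}$, and its *value* is $\operatorname{val}(B)=h(C)/2$.
- A bidirected cycle on $m\ge4$ nodes, with $3\nmid m$. Its core is $V(B)$, and $Z(B)$ is its set of $2m$ arcs. Here $x^B=\frac13\chi^{Z(B)}$ and $\operatorname{val}(B)=2m/3$.

In both cases $x^B\in P(G)$, and $\operatorname{val}(B)=x^B(A)$ is not an integer. No node of a $Y$-cycle or of a blossom is a sink.

**Lemma 4.**

- *(a) In a $Y$-cycle $C$, each $\bar v$ is a sink or an inner node next to $v$ on $C$. The set $Z(C)$ induces a cycle of $I(G)$.*
- *(b) The node set of a blossom consists of its core and the in-neighbors of the core.*
- *(c) For a blossom $B$, the largest assignment in $Z(B)$ has size $\lfloor\operatorname{val}(B)\rfloor$. No arc of $Z(B)$ conflicts with an arc of $G-B$.*

*Proof.* (a) A node $v\in\hat C$ is inner. So if $\bar v\notin V(C)$, then $\bar v$ is a sink. Otherwise $\bar v$ is entered from both of its neighbors on $C$. Insert $(v,\bar v)$ between the two arcs of $C$ that enter $v$. In the resulting cyclic order, two arcs conflict exactly when they are consecutive.

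(b) Each core node has an in-neighbor on the cycle. If it has a second in-neighbor, then by Lemma 3(b) both are its neighbors on the cycle. Also, every node of $\dot C$ has an arc into the core.

(c) For an odd $Y$-cycle the size follows from (a). A bidirected cycle needs exactly $\lceil m/3\rceil$ centers. Finally, an arc of $Z(B)$ and an arc of $G-B$ can only share a sink. □

Each inequality in (5) involves pairwise conflicting arcs. Hence

$$(7)\qquad x^B+x'\in P(G)\quad\text{for all }x'\in P(G-B).$$

A *packing* consists of node-disjoint blossoms $B_1,\dots,B_t$ and an assignment $S$ that meets none of their nodes. Its vector is $\sum x^{B_i}+\chi^S$, and its value is $\sum\operatorname{val}(B_i)+|S|$.

**Lemma 5.** *The vector of a packing is an extreme point of $P(G)$.*

*Proof.* It is feasible by (7). Restrict its tight constraints to its support. They give $x(a)=1$ for $a\in S$, and $x(a)+x(b)=1$ for consecutive arcs of each odd cycle $Z(C)$. On a bidirected cycle they give $x(u,v)=y(v)$, and they say that any three consecutive values of $y$ have sum one. Since $3\nmid m$, these equations have a unique solution. □

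## 3. Necessity proof of Theorem 1

A *claw* consists of an arc and three arcs that conflict with it but not with each other. These three are its *leaves*. Each of $H_1,H_2,H_4$ is a claw.

Calvillo [8] related claws to the integrality of all cardinality slices of a stable set polytope. To reach a prescribed slice, we have to place a claw in an almost maximum assignment.

**Lemma 6.** *If $G$ has a claw, then some assignment of size at least $\alpha(G)-1$ contains the leaves of a claw.*

*Proof.* Suppose not, and write $\alpha=\alpha(G)$. Take a claw with leaves $b_1,b_2,b_3$ and fourth arc $a$, and take a maximum assignment $M$. Let $M_0$ consist of the arcs of $M\setminus\{a\}$ that do not conflict with $a$. Then $|M_0|\ge\alpha-2$. Applying our supposition to $M_0\cup\{a\}$, we see that each $b_i$ conflicts with at most one arc of $M_0$.

Add the three leaves to $M_0$, and delete the arcs that conflict with them. The resulting assignment has size at least $|M_0|$. It is larger if some leaf has no conflict in $M_0$. Therefore $|M_0|=\alpha-2$, and each $b_i$ conflicts with exactly one arc of $M_0$.

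It follows that $M=M_0\cup\{m_1,m_2\}$, where $m_1$ and $m_2$ conflict with $a$. Also $b_i\notin M$, and $b_i$ conflicts with at most one of $m_1,m_2$. We may thus assume that neither $b_1$ nor $b_2$ conflicts with $m_2$. Now repeat the construction with the leaves $b_1,b_2,m_2$. Since $m_2$ has no conflict in $M_0$, the size is at least $\alpha-1$, a contradiction. □

**Lemma 7.** *If (i) fails and $2\le k\le\alpha(G)-2$, then $P_p(G)$ is not integral.*

*Proof.* Suppose first that $G$ has a claw. By Lemma 6 there are an assignment $T$ of size $k+1$ and an arc $a$ that conflicts with at least three arcs of $T$. Obtain $S$ from $T$ by adding $a$ and deleting all arcs in conflict with $a$. Then $|S|\le k-1$, so some proper convex combination $x$ of $\chi^S$ and $\chi^T$ lies in $P_p(G)$.

Write $x$ in any way as a convex combination of assignments. Each assignment used contains $S\cap T$ and is contained in $S\cup T$. For $b\in T\setminus S$ it contains exactly one of $a$ and $b$, because they conflict and $x(a)+x(b)=1$. So it is $S$ or $T$, and neither has size $k$.

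Suppose now that $G$ has no claw. Then $G$ contains $H_3$, and hence a directed triangle. As $H_2$ and $H_4$ are absent, at most one arc from outside enters each node of the triangle.

Let $M$ be a maximum assignment. Let $x'$ be $1$ on the arcs of $M$ disjoint from the triangle, $\frac12$ on the arcs of $M$ that enter it from outside, and $0$ elsewhere. No node is both a head and a tail in $M$, so each node of the triangle causes a loss of at most one. Thus $x'(A)\ge\alpha(G)-3$.

Put $\frac12$ on the arcs of the triangle and add $\mu x'$, with $0\le\mu\le1$. This point lies in $P(G)$, and for some $\mu$ its sum is $k$. It has sum $\frac32$ on the triangle, where an assignment has at most one arc. □

**Lemma 8.** *Let $G$ satisfy (i). Then $P_p(G)$ is not integral if some blossom $B$ satisfies*

$$(8)\qquad \operatorname{val}(B)<k\le\operatorname{val}(B)+\alpha^*(G-B).$$

*Proof.* By (7), $P_p(G)$ contains a point $x^B+x'$ with $x'\in P(G-B)$. It violates $x(Z(B))\le\lfloor\operatorname{val}(B)\rfloor$, which all assignments satisfy. □

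Since (6) implies (8), both conditions of Theorem 1 are necessary.

## 4. Sufficiency proof: the fractional part of an extreme point

In this section $G$ satisfies (i). Our aim is the converse of Lemma 8. The argument extends the classical degree count for fractional matchings [7].

### 4.1. Blocks

Fix $z=(x,y)\in P(G)$, and let $W=\{v:0<y(v)<1\}$. An arc $(u,v)$ is *tight* if $v\in W$ and $x(u,v)=y(v)$. A node $u$ is *rigid* if $y(u)<1$ and every arc of positive value leaving $u$ is tight. For a rigid node $u$, let

$$E_u=(\{u\}\cap W)\cup\{v:(u,v)\text{ is tight}\}.$$

Let $\mathcal E$ be the family of distinct sets $E_u$. We call them the *sets of $z$*. By (2), $y(E)=1$ for all $E\in\mathcal E$. So each set has at least two elements, and no set properly contains another.

A *block* is a connected component of the hypergraph $(W,\mathcal E)$. For a block $K$, let $\mathcal E_K$ be its family of sets, and put

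$$N(K)=\{d\in\mathbb R^K: d(E)=0\text{ for all }E\in\mathcal E_K\}.$$

Call $K$ *mobile* if $N(K)$ is spanned by one vector $d$ with $d(K)\ne0$.

**Lemma 9.** *Let $d\in\bigoplus_K N(K)$, extended by zero outside $W$. There is $d'\in\mathbb R^A$ such that $z\pm\epsilon(d',d)\in P(G)$ for small $\epsilon>0$.*

*Proof.* Start with $d'(u,v)=d(v)$ on tight arcs and $d'=0$ elsewhere. This preserves (2) at rigid nodes and at nodes with $y(u)=1$. Every other node $u$ has a leaving arc $(u,v)$ of positive value that is not tight. If $x(u,v)<y(v)$, choose $d'(u,v)$ so as to preserve (2) at $u$. Otherwise $x(u,v)=y(v)=1$, and no term of that equation has changed. □

The *degree* $\deg v$ of $v\in W$ is the number of sets containing $v$. If $v\in E_u$, then $u$ is $v$ or an in-neighbor of $v$. Since $v$ is not a sink, $\deg v\le3$.

Suppose that $\deg v=3$. Then $v$ is inner, with in-neighbors $a$ and $b$, and $E_a,E_v,E_b$ are distinct sets containing $v$. Lemma 3(b) gives $E_v\subseteq\{a,v,b\}$. If $a\in E_v$, then $a\in W$ and so $\{a,v\}\subseteq E_a$. Therefore $E_v\ne\{a,v\}$, and likewise $E_v\ne\{b,v\}$. We conclude that

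$$(9)\qquad E_v=\{a,v,b\},\qquad |E_a|\ge3,\qquad |E_b|\ge3 .$$

In particular, $v$ is joined to $a$ and to $b$ in both directions. Moreover, each of these three sets equals $E_u$ for only one node $u$, since any such $u$ lies in $\{a,v,b\}$.

Let $T$ be the set of nodes of degree three in a block $K$, and let $\mathcal E'=\mathcal E_K\setminus\{E_v:v\in T\}$. Counting incidences in two ways, we get

$$(10)\qquad \sum_{E\in\mathcal E'}(|E|-2)+\sum_{v\in K\setminus T}(2-\deg v)=2(|K|-|\mathcal E_K|)\le2\dim N(K).$$

All terms on the left are nonnegative.

A *chain* is a sequence of one or more distinct nodes in which every two consecutive nodes form a set of $\mathcal E$. Along a chain, $y$ alternates between two values with sum one.

**Lemma 10.** *If $T\ne\emptyset$ and $\dim N(K)\le1$, then one of the following holds.*

- *(a) $K$ is the node set of a bidirected cycle of length at least four, and its sets are the triples of consecutive nodes.*
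- *(b) $\dim N(K)=1$, and $K$ is the disjoint union of distinct nodes $v_1,\dots,v_m$ and a chain $R$ with ends $v_0$ and $v_{m+1}$, possibly equal. Its sets are the pairs of $R$ and the triples $\{v_{i-1},v_i,v_{i+1}\}$ for $1\le i\le m$.*

*Proof.* Start at a node of $T$ and follow the in-neighbors in both directions while they remain in $T$. If this closes a cycle inside $T$, then (9) gives (a).

Otherwise we obtain a sequence $v_1,\dots,v_m$, with $m\ge3$, in which exactly the two ends lie outside $T$. By (9), the sets $E_{v_1}$ and $E_{v_m}$ belong to $\mathcal E'$ and have size at least three.

The node $v_1$ is adjacent to only one node of $T$, since otherwise it would lie in three distinct sets. The same holds for $v_m$. So $v_1\ne v_m$, and any second sequence of this kind would have two further ends. Each end contributes at least one to (10). Therefore:

- $\dim N(K)=1$ and $T=\{v_2,\dots,v_{m-1}\}$;
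- $E_{v_1}$ and $E_{v_m}$ are triples, and all other sets in $\mathcal E'$ are pairs;
- all nodes of $K\setminus T$ have degree two.

Write $E_{v_1}=\{v_0,v_1,v_2\}$ and $E_{v_m}=\{v_{m-1},v_m,v_{m+1}\}$. The degrees of $v_1,\dots,v_m$ are already accounted for. So none of them equals $v_0$ or $v_{m+1}$, and none lies in a pair. By the degree condition and connectivity, the pairs form one chain from $v_0$ to $v_{m+1}$. □

### 4.2. Blocks of dimension zero and mobile blocks

**Lemma 11.** *If $N(K)=0$, then $K$ is the core of a blossom $B$ such that $x>0$ on $Z(B)$ and $\sum_{v\in V(B)}(1-y(v))=\operatorname{val}(B)$. No arc of positive value enters $V(B)$ from outside. Each $v\in K$ has degree $1/y(v)$.*

*Proof.* If $T\ne\emptyset$, then Lemma 10(a) applies. The length of the cycle is not divisible by three, as otherwise $(1,-1,0,1,-1,0,\dots)$ would lie in $N(K)$. The equations $y(E)=1$ now force $y=\frac13$ on $K$.

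If $T=\emptyset$, then by (10) all sets are pairs and all degrees are two. So the sets form a cycle. It is odd because $N(K)=0$, and hence $y=\frac12$ on $K$.

For each pair $E$, choose a rigid node $u$ with $E_u=E$. Either $u\in E$ and it has a tight arc to the other node of $E$, or $y(u)=0$ and it has tight arcs to both. The chosen nodes are distinct. So these arcs form an odd cycle $C$ with $\hat C\cup\tilde C=K$ and with $y=0$ on $\dot C$.

A node $v\in\hat C$ has a leaving arc $(v,\bar v)$ of positive value. By Lemma 3(b), $\bar v$ is a sink, and thus outside $C$, or it is next to $v$ on $C$. In the second case $\bar v$ is the tail of an arc of $C$ and $y(\bar v)>0$, so $\bar v\in\tilde C$. Hence $C$ is a $Y$-cycle.

The statement about entering arcs follows from Lemma 4(b), since $y=0$ on $V(B)\setminus K$. □

**Lemma 12.** *Let $K$ be mobile. There is a partition $K=K_1\cup K_2$, with $K_1\neq\emptyset$, and a parametrization $y_\theta$, $\theta\in\mathbb R$, of the solutions of the equations $y(E)=1$, $E\in\mathcal E_K$, such that:*

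- *(a) $y_\theta(v)$ is $\theta$ or $1-\theta$ on $K_1$, and $2\theta$ or $1-2\theta$ on $K_2$;*
- *(b) the sets $E\cap K_1$ connect $K_1$;*
- *(c) $y_\theta(K)\equiv\pm\theta\pmod 1$.*

*In particular, $y(K)$ is not an integer.*

*Proof.* Let $d$ span $N(K)$. Suppose first that $T=\emptyset$. Summing the equations $d(E)=0$ gives $\sum(2-\deg v)d(v)=2d(K)\ne0$. So some degree is less than two, and the left side of (10) equals two. There are two cases.

*Case 1: all sets are pairs.* Then $K$ is a chain. It has an odd number of nodes, since $d(K)\ne0$. Take $K_1=K$.

*Case 2: one set is a triple and one node has degree one.* The pairs then form a chain $K_1$ between two nodes of the triple, and a chain $K_2$ starting at its third node. The values of $y$ at the ends of $K_1$ have sum less than one. So $K_1$ has an odd number of nodes, and its ends have a common value $\theta$. The chain $K_2$ starts with $1-2\theta$. Modulo one, the sum over $K_1$ is $\theta$, and the sum over $K_2$ is $0$ or $-2\theta$.

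Now suppose that $T\ne\emptyset$. Lemma 10(a) would give $3d(K)=0$, so Lemma 10(b) holds. Every solution has period three along $v_0,\dots,v_{m+1}$.

If $3\mid m+1$, put $0,1,-1,0,\dots,1,-1,0$ on this sequence and zero on $R$. This is a nonzero vector of $N(K)$ with sum zero, which is impossible. Hence $3\nmid m+1$, and so $y(v_0)+y(v_{m+1})<1$. As in Case 2, $R$ has an odd number of nodes and its ends have a common value $\theta$.

Thus two residue classes of indices have value $\theta$, and the third has value $1-2\theta$. Let $K_2$ be the third class. Then (a) and (b) hold. The sum over $v_0,\dots,v_m$ is $\pm\theta$ modulo one, and the sum over $R\setminus\{v_0\}$ is an integer. This gives (c).

Finally, the given vector $y$ has $0<\theta<1$, because $K_1\subseteq W$. □

**Theorem 13.** *Let $G$ satisfy (i), and let $p$ be any integer. Then $P_p(G)$ has a fractional extreme point if and only if some blossom satisfies (8).*

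*Proof.* One direction is Lemma 8. For the other, let $z$ be a fractional extreme point of $P_p(G)$. The points with a given integral $y$ form a product of integral simplices, so $W\ne\emptyset$.

By Lemma 9, no nonzero $d\in\bigoplus N(K)$ has $d(W)=0$. So every block has $N(K)=0$, with the possible exception of one mobile block. Since $y(W)$ is an integer, Lemma 12 shows that a mobile block cannot be the only block.

Lemma 11 now gives a blossom $B$. The restriction of $x$ to $G-B$ lies in $P(G-B)$ and has sum $k-\operatorname{val}(B)$. This number is nonzero because it is not an integer. Thus (8) holds. □

## 5. Remainder of the proof of Theorem 1

Let $G$ satisfy (i), let $k\le\alpha(G)-1$, and suppose that $P_p(G)$ is not integral. We shall find an odd $Y$-cycle satisfying (6). To do so we must replace $\alpha^*$ by $\alpha$ in (8), and dispose of bidirected cycles.

At an extreme point of $P(G)$, all blocks have $N(K)=0$, by Lemma 9. The blossoms given by Lemma 11 are node-disjoint, because each $u\in\dot C$ has its set $E_u$ in the core of $C$. Deleting them leaves a feasible point with integral $y$. So these blossoms belong to a packing of value $x(A)$.

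Call a packing *good* if it has value at least $k$ and contains a blossom of value less than $k$. A good packing exists. Indeed, take $B$ from Theorem 13, and add the packing obtained from an extreme point of $P(G-B)$ that attains $\alpha^*(G-B)$.

**Lemma 14.** *Some good packing has exactly one blossom.*

*Proof.* Choose a good packing $(B_1,\dots,B_t;S)$ with $t$ minimum and, subject to this, with maximum value. Suppose that $t\ge2$.

By Lemma 4(c), any $B_i$ can be replaced by an assignment of size $\lfloor\operatorname{val}(B_i)\rfloor$. The minimality of $t$ therefore implies that every $B_i$ has value less than $k$. It also implies that the value of the packing is less than $k+1\le\alpha(G)$.

Let $z$ be the vector of the packing and let $M$ be a maximum assignment. Consider the face of $P(G)$ on which $x$ vanishes outside $M\cup S\cup\bigcup Z(B_i)$. It contains the extreme point $z$ and the point $\chi^M$, which has larger $x(A)$. So it has an edge from $z$ to an extreme point $z'$ with larger $x(A)$. Let $\bar z$ be the midpoint of this edge.

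If $E$ is a set of $\bar z$, the constraints that give $y(E)=1$ are tight along the whole edge. Consequently the nodes of $E$ that are fractional at $z$, if there are any, form a set of $z$. The same holds at $z'$.

The smallest face containing $\bar z$ has dimension one, and $y(V)$ varies on it. By Lemma 9, $\bar z$ has one mobile block $K^*$, and its other blocks have $N(K)=0$. Let $s$ be the number of these other blocks.

On these $s$ blocks, $y$ is constant along the edge, and their sets are sets of $z$ and of $z'$. By the degree statement in Lemma 11, no further set of $z$ or $z'$ meets them. So they are blocks of both $z$ and $z'$.

By Lemma 12(a), the fractional nodes of $K^*$ at an end of the edge form $\emptyset$, $K_1^*$ or $K^*$. By Lemma 12(b) they lie in a single block. Thus each of $z$ and $z'$ has $s$ or $s+1$ blocks. The blocks of $z$ are the cores of the $B_i$, so $s\in\{t-1,t\}$. In particular $s\ge1$.

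A core and its $y$-values determine the node set and the value of its blossom, by Lemmas 4(b) and 11. Hence the packing obtained from $z'$ is good. It has larger value than the chosen one, so it must have more than $t$ blossoms.

Therefore $s=t$, and $z'$ has a blossom $B'$ that is node-disjoint from all the $B_i$. Then $Z(B')\subseteq S\cup M$. One of the assignments $S$ and $M$ contains at least half of $Z(B')$, contrary to Lemma 4(c). □

We now have a blossom $B$ with

$$\operatorname{val}(B)<k\le\lfloor\operatorname{val}(B)\rfloor+\alpha(G-B).$$

If $B$ is an odd $Y$-cycle, this is (6). The other case needs one more lemma.

**Lemma 15.** *Let $B$ be a bidirected cycle on $3q+r$ nodes, with $q\ge1$ and $r\in\{1,2\}$. There is an odd $Y$-cycle $C$ with $V(C)=V(B)$ and $j(C)=2q$. If $r=2$ and some arc goes from $B$ to a sink, there is also one with $j(C)=2q+1$.*

*Proof.* Cut the cycle into $g$ segments $u,v_1,\dots,v_\ell$ with $\ell\ge2$. Orient each as $u\to v_1\to\dots\to v_\ell\leftarrow u'$, where $u'$ starts the next segment, and take $\bar v_\ell=v_{\ell-1}$. For $g=0$ take a directed cycle. This gives $Y$-cycles with $h(C)=3q+r+g$ for $0\le g\le q$, and in particular one with $h(C)=4q+1$.

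A node with an arc to a sink can serve as $v_1$ in a segment with $\ell=1$. If $r=2$, this allows $g=q+1$ and $h(C)=4q+3$. □

Suppose that $B$ is bidirected. If $r=1$, or if some arc goes from $B$ to a sink, Lemma 15 gives $j(C)=\lfloor\operatorname{val}(B)\rfloor$, and (6) holds.

Otherwise $r=2$, and $B$ is a connected component of $G$ by Lemma 3(b). Then $\alpha(G)=2q+1+\alpha(G-B)$. The cycle with $j(C)=2q<k$ has $f(C)=\alpha(G)-1\ge k$, so (6) holds again.

This proves Theorem 1 and the first assertion of Theorem 2.

Theorem 13 and Lemma 15 also give the sufficiency part of [2, 3]. Under (i), a fractional extreme point for any $p$ yields an odd $Y$-cycle $C$ such that $G-C$ has an arc.

## 6. The two smallest feasible values of $p$

**Proposition 16.** *Condition (i) is not necessary when $p=\gamma(G)+1$. Conditions (i) and (ii) are not sufficient when $p=\gamma(G)$. Both statements hold already for oriented graphs.*

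*Proof.* Let $G$ have the arcs $(u,v)$, $(u_i,u)$ and $(t_i,u_i)$, for $i=1,2,3$. It contains $H_2$, and $\gamma(G)=\alpha(G)=4$. The graph $I(G)$ is a tree and (5) reduces to its edge inequalities. So $P(G)$ is the stable set polytope of $I(G)$. There is only one assignment $M$ of size four, and every other arc conflicts with two arcs of $M$.

A fractional extreme point of $P_5(G)$ would lie on an edge of $P(G)$ from $\chi^M$ to some $\chi^S$ with $|S|\le2$. Adjacent vertices of a stable set polytope have a connected symmetric difference [10]. Counting its edges gives
$$|M\setminus S|+|S\setminus M|-1\le2|S\setminus M|,$$
and hence $|S|\ge3$. So $P_5(G)$ is integral.

For the second statement, start from the undirected graph formed by two disjoint triangles and an edge joining them. Let $G$ have a node for each vertex $u$, a node for each edge $e$, and a sink $\sigma$. Its arcs are $(u,e)$ for $u\in e$, and $(e,\sigma)$ for all $e$. Then (i) holds and $\gamma(G)=4$.

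The only $Y$-cycles come from the two triangles. Each has $w(C)=3$ and $\gamma(G-C)=3$, so (ii) holds for $p=4$. But these two cycles, together with the arc from the joining edge to $\sigma$, form a packing with $y(V)=4$. By Lemma 5 its vector is a fractional extreme point of $P_4(G)$. □

## 7. Recognition

Condition (i) is checked by enumeration. We assume that it holds and complete the proof of Theorem 2.

### 7.1. The values that violate (ii)

Let $j_0$ be the minimum of $j(C)$ over all odd $Y$-cycles. Let $F$ be the maximum of $f(C)$ over the odd $Y$-cycles for which $G-C$ has an arc. If there is no such cycle, then (ii) always holds.

**Lemma 17.** *Some odd $Y$-cycle satisfies (6) if and only if $j_0<k\le F$.*

*Proof.* Necessity is clear. Let $j_0<k\le F$. Among the odd $Y$-cycles with $f(C)\ge k$ and $\alpha(G-C)\ge1$, choose $C$ with $h(C)$ minimum. We may assume that $j(C)\ge k$, and so $f(C)\ge k+1$. Let $C_0$ attain $j_0$. We show that $f(C_0)\ge k$.

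*Claim 1. Every cycle $C^*$ with the same cyclic node sequence as $C$ has $h(C^*)\ge h(C)-1$.*

Let $C'$ be a $Y$-cycle on this sequence with $h(C')>h(C^*)$. It consists of $2|\hat C'|$ maximal directed paths, whose directions alternate. One of them has no arc in $C^*$, since $C^*$ changes direction fewer than $2|\hat C'|$ times. Reverse this path, using the arcs of $C^*$. Its two ends move into $\tilde C'$, and all other nodes keep their types. We get a $Y$-cycle with $h$ smaller by one.

If the claim failed, we could do this twice, starting from $C$. Both $j$ and $f$ would decrease by one, contrary to the choice of $C$.

*Claim 2. No arc joins two nonconsecutive nodes of $C$.*

The ends of such an arc are junctions, by Lemma 3(b). A junction is never the head of two arcs, and it is never a node $\bar v$. So the arc splits $C$ into two $Y$-cycles with $h(C_1)+h(C_2)=h(C)+2$. Say $C_1$ is odd. Then $h(C_2)\ge4$, so $h(C_1)<h(C)$.

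The arcs of $Z(C_2)$ that avoid $V(C_1)$ form a path with $h(C_2)-3$ vertices in $I(G)$. They do not conflict with arcs of $G-C$. Hence $\alpha(G-C_1)\ge\alpha(G-C)+(h(C_2)-2)/2$. This gives $f(C_1)\ge f(C)$, again a contradiction.

We now compare $C$ with $C_0$. If they are node-disjoint, then $\alpha(G-C_0)\ge j(C)\ge k$, and we are done. Their underlying undirected cycles are different, by Claim 1. So we may assume that these cycles intersect in $s\ge1$ disjoint paths, some of which may be single nodes. Let $U=V(C)\cap V(C_0)$. The ends of the $s$ paths are junctions, by Lemma 3(b).

Form $C^*$ from $C$ by using the arcs of $C_0$ on these paths. Then

$$h(C^*)=|V(C)|+|\hat C\setminus U|+|\hat C_0\cap U|.$$

By Claim 2, each of the $s$ remaining parts of $C_0$ contains a node outside $C$. So

$$h(C_0)\ge|U|+s+|\hat C_0\cap U|.$$

At most $|U|+s$ arcs of $C$ meet $U$. For $v\in\hat C\setminus U$, the arc $(v,\bar v)$ avoids $V(C_0)$: the node $\bar v$ is a sink or an inner node, and in the second case $\bar v\in V(C_0)$ would force $v\in V(C_0)$. Thus the number of arcs of $Z(C)$ that lie in $G-C_0$ is at least

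$$|V(C)|-|U|-s+|\hat C\setminus U|\;\ge\; h(C^*)-h(C_0)\;\ge\;2(j(C)-j_0)-1.$$

These arcs induce disjoint paths in $I(G)$. Therefore $\alpha(G-C_0)\ge j(C)-j_0$, and $f(C_0)\ge j(C)\ge k$. □

It remains to compute $j_0$ and $F$. The next correspondence is essentially known [6, Lemma 6].

**Lemma 18.** *Let $Z$ induce a cycle of odd length in $I(G)$, and suppose that $Z$ is not a set of three arcs with a common node. Then $Z=Z(C)$ for an odd $Y$-cycle $C$.*

*Proof.* Each inequality of (5) contains at most two arcs of $Z$, and any two consecutive arcs occur together in one of them. So $\frac12\chi^Z$ is a fractional extreme point of $P(G)$. Its $y$-values are half-integral, so Lemma 11 gives an odd $Y$-cycle with $Z(C)\subseteq Z$. Both sets induce cycles, and hence they are equal. □

If $G$ has a directed triangle, then $j_0=1$. Otherwise $2j_0+1$ is the least length of an induced odd cycle of $I(G)$ with at least five vertices. This length can be computed in polynomial time in any graph [9].

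Let $\varphi(G)$ be the maximum of $f(C)$ over all odd $Y$-cycles, or $-\infty$ if there is none. Let $G_e$ arise by deleting the arc $e$ and all arcs in conflict with it. Every node of a $Y$-cycle is a tail, so a $Y$-cycle of $G_e$ avoids both ends of $e$. Together with Lemma 4(c), this gives $F=1+\max_e\varphi(G_e)$. Each $G_e$ satisfies (i), so it suffices to compute $\varphi$.

### 7.2. Links

Consider the equivalence relation on $A$ generated by "having a common inner node". We call its classes *links*. By Lemma 3(b), a link is a single arc, or it consists of all arcs that meet a bidirected path or cycle of inner nodes. A link meets at most two junctions, called its *ends*. Arcs of different links conflict exactly when they meet a common junction.

For a link $L$ and a set $X$ of its ends, let $a_X$ be the largest size of an assignment in $L$ that meets no end outside $X$.

Suppose that $L$ has two ends $s$ and $t$. A *traversal* of $L$ is an induced path of $I(G)$ inside $L$ whose first arc is its only arc at $s$, and whose last arc is its only arc at $t$. Let $\lambda_0$ and $\lambda_1$ be the largest even and odd numbers of arcs in a traversal, or $-\infty$ if there is none.

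All these numbers can be found by dynamic programming along the link. Indeed, it is enough to keep one arc to a sink at each inner node, and then each inner node meets at most five arcs. The same method finds the largest $h(C)$ of an odd $Y$-cycle inside a link.

**Lemma 19.** *We have $\lambda_1\le a_\emptyset+a_{st}$ and $\lambda_0\le a_s+a_t$. If the right-hand sides differ, then the inequality with the larger one is an equation.*

*Proof.* The inequalities follow by splitting a traversal into alternate arcs.

Let $S$ and $S'$ attain the two terms of the strictly larger sum. Each end is met by at most one arc of $S\cup S'$. Consider the subgraph of $I(G)$ induced by $S\cup S'$, and its component containing the arc at $s$; this component is empty if there is no such arc. It must contain an arc at $t$. Otherwise, exchanging $S$ and $S'$ on it would show that the other sum is at least as large.

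So $S\cup S'$ contains a traversal $R$, and $R$ has the required parity because it alternates between $S$ and $S'$. We claim that $R=S\cup S'$. This is clear if $L$ is a single arc.

Otherwise, the nodes at which consecutive arcs of $R$ conflict form a walk through all inner nodes of $L$. So every inner node of $L$ is the tail of an arc of $R$. An arc $b\in(S\cup S')\setminus R$ meets some inner node $v$, and thus conflicts with an arc $a\in R$ leaving $v$.

By Lemma 3(c), $a$ is an end arc of $R$, say $a=(v,s)$. Then $b$ and the second arc of $R$ both conflict with $a$, so they lie in the same assignment. They both meet $v$ and avoid $s$. But only one arc that avoids $s$ enters $v$, so they conflict with each other, a contradiction. □

### 7.3. Reduction to matching

Replacing strips by matching gadgets is a known technique for stable sets in claw-free graphs [12]. Here we use two copies of each junction, in order to force an odd cycle.

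The $Y$-cycles that lie inside one link all have the same node set. For them, $\alpha(G-C)$ can be computed in polynomial time, because $I(G)$ is claw-free by Lemma 3(c), and maximum stable sets in claw-free graphs can be found in polynomial time [13]. For every other $Y$-cycle, $Z(C)$ is a cyclic concatenation of traversals of at least two links.

We build a weighted undirected graph. For each junction $u$ it has nodes $u^1,u^2$, joined by an edge of weight zero. A link with at most one end contributes the constant $2a_\emptyset$ to the objective. If it has an end $s$, it also contributes an edge $s^1s^2$ of weight $2(a_s-a_\emptyset)$.

A link with two ends contributes a constant and a gadget with terminals $s^1,s^2,t^1,t^2$. Consider the matchings of the gadget that cover all its other nodes and exactly a set $Q$ of terminals. We want $|Q|$ always to be even, and we want the best weight, including the constant, to be as follows.

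| $Q$ | value |
|---|---|
| both copies of each node of $X\subseteq\{s,t\}$ | $2a_X$ |
| $\{s^i,t^i\}$ | $\lambda_1$ |
| $\{s^i,t^{3-i}\}$ | $\lambda_0$ |

Such a gadget always exists. Edges of weight $-\infty$ are omitted below.

- Suppose that $a_\emptyset+a_{st}\ge a_s+a_t$. Use the constant $2a_\emptyset$ and the complete graph on the terminals. Give each edge its value in the table minus the constant. Covering all four terminals then has value $2\max\{a_s+a_t,\lambda_0,\lambda_1\}-2a_\emptyset$. By Lemma 19 this is $2a_{st}$.
- Otherwise use the constant $2a_t$, new nodes $r^1,r^2$, edges $r^it^i$ of weight zero, and the complete graph on $s^1,s^2,r^1,r^2$. Using no edge of this complete graph gives $Q=\{t^1,t^2\}$. Its six edges, used singly, give the six even sets other than $\{t^1,t^2\}$ and $\{s^1,s^2\}$. Give each edge the corresponding value minus the constant. Using two edges gives $Q=\{s^1,s^2\}$, with value $2\max\{a_\emptyset+a_{st},\lambda_0,\lambda_1\}-2a_t$. By Lemma 19 this is $2a_s$.

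Now fix a link $L_0$ with two ends $s,t$, and a parity $\pi\in\{0,1\}$ with $\lambda_\pi(L_0)>-\infty$. Remove the gadget and the constant of $L_0$, keeping its terminals. Delete $s^2$. Also delete $t^2$ if $\pi=0$, and $t^1$ if $\pi=1$. Let $\omega$ be the maximum weight of a perfect matching, including the constants, or $-\infty$ if there is none.

**Lemma 20.** *The number $\omega+\lambda_\pi(L_0)$ is the maximum of $2f(C)+1$ over the odd $Y$-cycles $C$ for which $Z(C)$ contains a traversal of $L_0$ of parity $\pi$.*

*Proof.* Note that $2f(C)+1=h(C)+2\alpha(G-C)$.

Given such a cycle, color the arcs of $Z(C)\setminus L_0$ alternately $1$ and $2$, starting with $1$ at $s$. Let each link that they traverse cover the copies given by the colors of its first and last arcs. Take a maximum assignment of $G-C$. Let every other link cover both copies of each end that this assignment meets within the link. Complete the matching with the edges $u^1u^2$ of weight zero. The table gives $\omega+\lambda_\pi(L_0)\ge h(C)+2\alpha(G-C)$.

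Conversely, take an optimal perfect matching. Call a link *crossed* if its set $Q$ belongs to one of the last two rows of the table. Each of $s,t$ is an end of exactly one crossed link. Every other junction is an end of zero or two. So the crossed links form a path from $s$ to $t$ and some cycles, all disjoint.

In each crossed link choose a largest traversal of the indicated parity. Two consecutive links use different copies of their common junction, so the chosen arcs can be colored alternately in agreement with the copies. Hence each cycle has an even number of arcs, and the path has parity $1-\pi$. By Lemma 18, the path and a largest traversal of $L_0$ of parity $\pi$ together form a set $Z(C)$.

Take alternate arcs of the even cycles, and an assignment attaining $a_X$ in each uncrossed link. Their union is an assignment $S$ of $G-C$, and

$$\omega+\lambda_\pi(L_0)=h(C)+2|S|\le 2f(C)+1.\qquad\square$$

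A maximum weight perfect matching can be found in polynomial time [11]. Trying all $L_0$ and $\pi$ gives $\varphi$, and hence $F$. By Lemma 17, condition (ii) fails exactly when

$$n-F\le p\le n-j_0-1 .$$

This finishes the proof of Theorem 2.
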